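# LOWER BOUNDS FOR SOLVING AND PRECONDITIONING THE REGULARIZED MATRIX EQUATION $AXB=C$ OVER SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares symmetric solution of $AXB=C$ nearest to a given matrix can be written with a fixed number of matrix and Hadamard products, whose factors come from two decompositions. We prove that no decomposition does the same, even approximately, for the Tikhonov-regularized problem. We allow arbitrary preprocessing that stores $kn^2$ real numbers, followed by any computation that is polynomial of degree $d$ in these numbers and in $kn$ scalars adapted to the right-hand side. For every sufficiently large $\kappa\le n$, halving the energy error on all problems of order $n$ and condition number at most $\kappa$ requires $\binom{k+d}{k}>\kappa^c$, with an absolute constant $c>0$. Hence, in the worst case, decomposition formulas need $\Omega(\log n)$ steps, and Krylov methods whose preconditioner has fixed $k$ and $d$ need $n^{\Omega(1/k)}$ iterations. For fixed $k,d$ and large $n$, such a preconditioner leaves a worst-case condition number $\Omega(\kappa^{1/25})$. For positive definite equations with seven terms it leaves $\Omega(\kappa)$, which is the optimal order. The bounds are unconditional. They concern storage and sequential steps, not flop counts.

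*Mathematics subject classification:* 15A24, 65F08, 65F22, 68Q17.
*Key words:* Symmetric least-squares solution, Multiterm matrix equation, Preconditioner, Lower bound, Quantum expander.

## 1. Introduction

Let $\mathbb R^{n\times n}$ be the space of real matrices of order $n$, let $S\mathbb R^{n\times n}$ be its subspace of symmetric matrices, and let $\|\cdot\|$ be the Frobenius norm. We study the following problem.

**Problem 1.1.** *Given $A,B,C\in\mathbb R^{n\times n}$, $X^*\in S\mathbb R^{n\times n}$ and $\lambda>0$, find the matrix $\widehat X\in S\mathbb R^{n\times n}$ that minimizes*
$$f(X)=\|AXB-C\|^2+\lambda\|X-X^*\|^2 .$$

With $P=A^TA$ and $Q=BB^T$, the normal equation is
$$\mathcal TX:=\tfrac12(PXQ+QXP)+\lambda X=R, \tag{1.1}$$
where $R=\frac12(A^TCB^T+BC^TA)+\lambda X^*$ can be any symmetric matrix. The energy norm is defined by $\|X\|_{\mathcal T}^2=\|AXB\|^2+\lambda\|X\|^2$, so that $f(X)-f(\widehat X)=\|X-\widehat X\|_{\mathcal T}^2$.

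As $\lambda\to0$, $\widehat X$ tends to the least-squares symmetric solution of $AXB=C$ nearest to $X^*$. Liao and Lei [10] expressed this limit through the generalized singular value decomposition and the canonical correlation decomposition; see also Deng and Boley [2]. Once the decompositions are stored, their formula applies a fixed number of matrix and Hadamard products to the data, however ill-conditioned $A$ and $B$ are. Formulas of the same kind exist for $\lambda>0$ if $B=I$ or if symmetry is dropped. Li and Lim [9] treated a symmetry constraint and a norm constraint separately.

Equation (1.1) has three positive semidefinite Kronecker terms. Decomposition methods are known for two terms, whereas equations with more terms are usually solved iteratively [16]. Voet [17] developed preconditioners for them from Kronecker products and two-term equations, and Dressler, Uschmajew and Chandrasekaran [4] computed Kronecker approximations of inverses. It is natural to ask whether some decomposition, perhaps one not yet discovered, gives a short formula for (1.1), or at least a short preconditioner whose quality does not depend on the coefficients.

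We show that the answer to both questions is no. A method is measured by the number $k$ of $n\times n$ arrays that it stores and by its degree $d$ in the stored numbers. The computation of those numbers is unrestricted. The results are as follows.

* For large $\kappa\le n$, a method with $\binom{k+d}{k}\le\kappa^c$ does almost no better than the zero matrix on some problem of condition number at most $\kappa$. This holds even if it chooses $kn$ scalars optimally for each right-hand side (Theorem 3.2).
* If $\binom{k+d}{k}\le h$ and $n\ge h^{c_3}$, where $c_3$ is an absolute constant, the worst-case preconditioned condition number is at least $h^{-c_3}\kappa^{1/25}$ for every $\kappa\ge300$. For seven-term equations it is at least $h^{-c_3}\kappa$, so a preconditioner of fixed size gains only a constant factor (Theorem 3.3).

We know of no earlier lower bound for preconditioning matrix equations that allows arbitrary preprocessing. The negative results of Serra Capizzano and Tyrtyshnikov [14] concern circulant-like preconditioners for multilevel matrices. The bounds of Dereziński, Epperly and Meyer [3] assume that the operator is accessible only through matrix-vector products. Kyng and Zhang [8] prove hardness of structured systems by reduction from general systems.

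The proof has three parts. First, we build a large family of nearly orthogonal subspaces from words in three unitary matrices. This uses the quantum expanders of Hastings [5], Pisier's idea of separated families of expanders [11], and the amplification methods of Rozenman and Vadhan [13] and Jeronimo et al. [7]. Second, we encode each subspace in an instance of Problem 1.1, so that even a crude solver reveals it. Third, we bound the number of subspaces that one method can reveal. That count goes back to the exact circuit lower bounds of Shoup and Smolensky [15] and Raz [12]. We make it tolerate errors by using tensor powers, as in Alon [1], and compound matrices.

Section 2 defines the class of methods and proves four lemmas. Section 3 contains the construction and the lower bounds. Section 4 applies them to decomposition formulas and Krylov methods.

## 2. Notations and Lemmas

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $\|\cdot\|_2$ for the spectral norm, $Z^H$ for the conjugate transpose, and $\preceq$ for the semidefinite order. The $r$-th compound of $Z$, whose entries are its minors of order $r$, is $\wedge^rZ$. For self-adjoint positive definite operators $F$ and $\mathcal T$, put
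$$K(F,\mathcal T)=\lambda_{\max}(F\mathcal T)/\lambda_{\min}(F\mathcal T),\qquad \operatorname{cond}(\mathcal T)=K(I,\mathcal T).$$
By rescaling $A$ and $C$, we take $\lambda=1$ from now on.

**Definition 2.1.** Let $k,d$ be positive integers.

(a) A *solver of type $(k,d)$* assigns to every $R\in S\mathbb R^{n\times n}$ a polynomial map
$$\Phi_R:\mathbb R^{kn^2}\times\mathbb R^{kn}\to S\mathbb R^{n\times n}$$
of total degree at most $d$.

(b) A *preconditioner family of type $(k,d)$* on a Euclidean space is the closure of the image of a polynomial map, of degree at most $d$, from $\mathbb R^{kn^2}$ to the linear operators on that space.

The polynomial maps describe the method and do not depend on $A$ and $B$. In the output $\Phi_R(\theta,\sigma)$, the vector $\theta$ holds everything stored about $A$ and $B$, and may be an arbitrary function of them. The vector $\sigma$ holds step lengths and similar quantities, and may depend arbitrarily on $A$, $B$ and $R$.

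Put $\beta=\binom{k+d}{k}$. The usual entropy estimates for binomial coefficients give, for every positive integer $N$,
$$\binom{(k+d)N}{kN}\le\Big(\frac{(k+d)^{k+d}}{k^kd^d}\Big)^N\le\big((k+d+1)\beta\big)^N\le\beta^{3N}.$$
In particular,
$$\binom{s+e}{s}\le\beta^{6n^2}\qquad\text{if } s\le2kn^2\text{ and } e\le2dn^2. \tag{2.1}$$

**Lemma 2.1.** *Let $\Phi$ be a polynomial map of degree at most $d$ from $\mathbb R^s$ to a Euclidean space, and let $\gamma,\eta>0$. Let $v_1,\dots,v_M$ be unit vectors with $|\langle v_a,v_b\rangle|\le\gamma$ for $a\ne b$. Suppose that for each $a$ the closure of the image of $\Phi$ contains a vector $z_a\neq0$ with $\langle z_a,v_a\rangle\ge\eta\|z_a\|$. Then, for every positive integer $t$,*
$$\min\{M,\gamma^{-t}\}\le2\eta^{-2t}\binom{s+dt}{s}.$$

*Proof.* The polynomial $\Phi^{\otimes t}$ has at most $\binom{s+dt}{s}$ coefficient vectors. Let $\Pi$ be the orthogonal projector onto their span. This span is closed, so it contains every $z_a^{\otimes t}$. Hence $\|\Pi v_a^{\otimes t}\|\ge\eta^t$.

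The Gram matrix of the vectors $v_a^{\otimes t}$ has spectral norm at most $1+M\gamma^t$. Therefore
$$M\eta^{2t}\le\sum_a\|\Pi v_a^{\otimes t}\|^2\le(1+M\gamma^t)\operatorname{rank}\Pi .$$
Finally, $M/(1+M\gamma^t)\ge\frac12\min\{M,\gamma^{-t}\}$. $\square$

The next lemma recognizes a dominant subspace of a matrix without any upper bound for the matrix on that subspace.

**Lemma 2.2.** *Let $\Psi,\Psi'$ be real matrices of the same size, each with $r$ orthonormal columns. Then $v=\wedge^r(\Psi\Psi^T)$ and $v'=\wedge^r(\Psi'\Psi'^T)$ have norm one, and*
$$0\le\langle v,v'\rangle\le\big(\|\Psi^T\Psi'\|^2/r\big)^r. \tag{2.2}$$
*If $N\succeq0$, $\Psi^TN\Psi\succeq I$ and $\operatorname{tr}((I-\Psi\Psi^T)N)\le r$, then*
$$\langle\wedge^rN,v\rangle\ge11^{-r}\|\wedge^rN\|>0. \tag{2.3}$$

*Proof.* By the Cauchy–Binet formula, $v$ is an orthogonal projector of rank one and $\langle v,v'\rangle=\det(\Psi^T\Psi')^2$. The arithmetic–geometric mean inequality gives (2.2).

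Partition $N$ in an orthonormal basis that begins with the columns of $\Psi$. Then $\langle\wedge^rN,v\rangle=\det N_{11}\ge1$ and $N\preceq2\operatorname{diag}(N_{11},N_{22})$. Let $e_j$ denote the $j$-th elementary symmetric function of the eigenvalues. Since $N_{11}\succeq I$, we have $e_{r-j}(N_{11})\le2^r\det N_{11}$. Consequently,
$$\|\wedge^rN\|\le e_r(N)\le2^r\sum_{j=0}^re_{r-j}(N_{11})e_j(N_{22})\le4^r\det N_{11}\det(I+N_{22}).$$
The last factor is at most $\exp(\operatorname{tr}N_{22})\le\exp(r)$, which proves (2.3). $\square$

We use two published facts.

**(F1)** For every sufficiently large $m$ there are unitary matrices $V_1,V_2$ of order $m$ such that
$$\Big\|\frac14\sum_{i=1}^2(V_iZV_i^H+V_i^HZV_i)\Big\|\le0.9\|Z\|\qquad\text{whenever }\operatorname{tr}Z=0.$$
Indeed, for independent Haar unitaries the best constant tends in probability to $\sqrt3/2$ [5].

**(F2)** There is an integer $d_0$ such that, on any number of vertices, some $d_0$-regular multigraph has a symmetric transition matrix $H$ with $\|H-J\|_2\le0.1$. Here $J$ is the orthogonal projector onto the constant vectors. This is the existence of expander graphs; see [6].

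A *letter* is one of the three generators of a free group or one of their inverses. Thus there are six letters. For a word $w$, let $w(U)$ be its value when the generators are replaced by $V_1,V_2$ and a unitary matrix $U$.

**Lemma 2.3.** *There are absolute constants $m_0,c_1\ge1$ with the following property. For $m\ge m_0$ and $0<\delta\le1/4$, there is a list of $p\le\delta^{-c_1}$ words $w_1,\dots,w_p$, each of length at most $\delta^{-c_1}$, such that all unitary matrices $U,U'$ of order $m$ with $\|U-U'\|\ge\delta\sqrt m$ satisfy*
$$\Big\|\frac1p\sum_{l=1}^pw_l(U)^Hw_l(U')\Big\|\le\delta\sqrt m. \tag{2.4}$$

*Proof.* The formula $\tau(w)Z=w(U)Zw(U')^H$ defines a unitary representation of the free group on $\mathbb C^{m\times m}$. Call the operator norm of the average of $\tau(w)$ over a list the *bias* of that list. The matrix in (2.4) is the adjoint of this average applied to $I$. It therefore suffices to construct a list of bias at most $\delta$, independently of $U$ and $U'$.

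*Step 1: an initial gap.* Let $\|Z\|=1$, and let $e$ be the maximum of $\|\tau(g)Z-Z\|$ over the letters $g$. Write $Z=\zeta I/\sqrt m+Z_0$ with $\operatorname{tr}Z_0=0$. By (F1), $\|Z_0\|\le10e$, and so $|\zeta|\ge1-10e$. The third generator gives
$$e\ge\|UZ-ZU'\|\ge(1-10e)\delta-20e.$$
Thus $e\ge\delta/31$. For a maximizing letter, the parallelogram law gives $\|(Z+\tau(g)Z)/2\|\le1-e^2/8$. Hence the list consisting of the six letters and six empty words has bias at most $1-\delta^2/50000$.

*Step 2: reaching bias $1/2$.* Index a list of bias $b$ by the vertices of a graph from (F2). Form the new list of products $w_uw_v$ over all directed edges $(u,v)$.

For unit $Z,Z'$, the functions $v\mapsto\tau(w_v)Z$ and $u\mapsto\tau(w_u)^HZ'$ take unit values, and their means have norms $a,a'\le b$. Separating the means from the remainders shows that the edge average of their inner product has modulus at most
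$$aa'+0.1\sqrt{(1-a^2)(1-a'^2)}\le0.9aa'+0.1\le0.9b^2+0.1.$$
So the gap $1-b$ grows by a factor of at least $1.35$ while $b\ge1/2$, and a bias of at most $1/2$ stays at most $1/2$. Each repetition multiplies the size of the list by $d_0$ and at most doubles the maximal length. After $O(\log(1/\delta))$ repetitions the bias is at most $1/2$.

*Step 3: reaching bias $\delta$.* Take a graph from (F2) on the resulting list, and form the products $w_{v_1}\cdots w_{v_t}$ along all walks with $t$ vertices. Put $\mathcal H=H\otimes I$ and $\mathcal D=\bigoplus_v\tau(w_v)$. The new average is the compression of $(\mathcal H\mathcal D)^t\mathcal H$ to the constant functions. The operator $\mathcal D$ is unitary, and $\|\mathcal H\mathcal D\mathcal H\|_2\le0.5+0.2$. Hence the new bias is at most $0.7^{\lfloor t/2\rfloor}$.

A choice $t=O(\log(1/\delta))$ makes this at most $\delta$. This step multiplies the size of the list by $d_0^{t-1}$ and the maximal length by at most $t$. Both remain polynomial in $1/\delta$. $\square$

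**Lemma 2.4.** *Let $U$ be a Haar unitary matrix of order $m$, let $U_0$ be fixed, and let $0<\delta\le1/4$. Then*
$$\Pr\{\|U-U_0\|<\delta\sqrt m\}\le2^m(4\delta)^{m^2/4}.$$

*Proof.* In this event, at least $m/4$ of the first $\lceil m/2\rceil$ columns of $U$ lie within $2\delta$ of the corresponding columns of $U_0$. Conditional on its predecessors, each of the first $\lceil m/2\rceil$ columns is uniform on a unit sphere of real dimension at least $m$. A ball of radius $2\delta$ meets this sphere inside a cap of chordal radius $4\delta$, whose normalized measure is at most $(4\delta)^m$. Multiply these conditional bounds and sum over the at most $2^m$ sets of columns. $\square$

## 3. Lower Bounds for Problem 1.1

We first construct the instances. Fix $h\ge2$ and $\rho\ge1$, and put
$$m=\lfloor n/32\rfloor,\qquad r=2m,\qquad\delta=\tfrac14h^{-2^{19}}.$$
Take the words of Lemma 2.3. By spelling out each word and then undoing it, we obtain letters $g_1,\dots,g_L$ and indices $j_1,\dots,j_p\in\{0,\dots,L\}$ such that $g_{j_l}\cdots g_1=w_l$ in the free group. Appending letters if necessary, we have $p\le L\le h^{c_2}$ for an absolute constant $c_2$. We assume that
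$$m\ge m_0,\qquad4L+2\le n. \tag{3.1}$$

For a unitary $U$ of order $m$, define real orthogonal matrices of order $r$ by
$$O_g=\begin{pmatrix}\operatorname{Re}g(U)&-\operatorname{Im}g(U)\\ \operatorname{Im}g(U)&\operatorname{Re}g(U)\end{pmatrix},\qquad W_0=I,\qquad W_j=O_{g_j}W_{j-1}.$$
Let $\Psi_U\in\mathbb R^{pr\times r}$ be the block column with blocks $p^{-1/2}W_{j_l}$, $l=1,\dots,p$. Its columns are orthonormal.

Call a set of unitary matrices *separated* if its distinct members are at distance at least $\delta\sqrt m$. For two such members, (2.4) gives
$$\|\Psi_U^T\Psi_{U'}\|\le\delta\sqrt r. \tag{3.2}$$

Next consider matrices $Y\in\mathbb R^{8r\times(2L+1)}$ with columns $y_0,\dots,y_L,z_1,\dots,z_L$. Divide the rows into eight blocks of size $r$, and label blocks $3,\dots,8$ by the six letters. Assign to each column a *home block*:

* the home of $y_j$ is block 1 for even $j$, and block 2 for odd $j$;
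* the home of $z_j$ is the block labelled $g_j$ for odd $j$, and the block labelled $g_j^{-1}$ for even $j$.

Let $x_j\in\mathbb R^r$ and $u_j\in\mathbb R^r$ be the parts of $y_j$ and $z_j$ in their home blocks.

Put $\Gamma_1=\operatorname{diag}(\rho I_r,\rho^2I_r,\dots,\rho^8I_r)$. Let $\Gamma_2$ be diagonal of order $2L+1$, with entry $\rho^a$ for a column whose home is block $a$. Define $D\in\mathbb R^{(2L+1)\times L}$ by requiring the $j$-th column of $YD$ to be $y_{j-1}+y_j-z_j$. Let
$$G=\begin{pmatrix}I&0&I&\cdots&I\\0&I&O_{(3)}&\cdots&O_{(8)}\end{pmatrix}\in\mathbb R^{2r\times8r},$$
where $O_{(a)}=O_g$ for the letter $g$ labelling block $a$. Then $\|G\|_2\le4$ and $\|D\|_2\le3$.

Our coefficient matrices are
$$A=\sqrt2\begin{pmatrix}\Gamma_1^{-2}&0\\0&\rho D^T\Gamma_2\end{pmatrix},\qquad B=\begin{pmatrix}\Gamma_1^{-1}G^T&0\\0&\Gamma_2^2\end{pmatrix}, \tag{3.3}$$
extended by zero rows and columns to order $n$. This is possible by (3.1).

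For $X\in S\mathbb R^{n\times n}$, let $X_{12}$ be the block formed by the first $8r$ rows and the $2L+1$ columns following the first $8r$. Associate with $X$ the matrix $Y=\sqrt2\,\Gamma_1^{-1}X_{12}\Gamma_2$, and define linear maps
$$\xi X=\sqrt L\,x_0\in\mathbb R^r,\qquad \pi X=\sqrt{L/p}\,(x_{j_l})_{l=1}^p\in\mathbb R^{pr}. \tag{3.4}$$
These two maps do not depend on $U$.

**Theorem 3.1.** *Assume (3.1), let $A,B$ be given by (3.3), and put $\varepsilon=20L/\rho$. Then $\operatorname{cond}(\mathcal T)\le300\rho^{50}$, and the following hold.*

(i) *$\|\pi X-\Psi_U\xi X\|\le\varepsilon\|X\|_{\mathcal T}$ for every symmetric $X$.*

(ii) *$\|\xi X\|\le(1+\varepsilon)\|X\|_{\mathcal T}$ for every symmetric $X$.*

(iii) *For every $v\in\mathbb R^r$ there is a symmetric $X$ with $\xi X=v$, $\pi X=\Psi_Uv$ and $\|X\|_{\mathcal T}\le3\|v\|$.*

*Proof.* We have $\|A\|_2^2\le18\rho^{18}$ and $\|B\|_2^2\le16\rho^{32}$. Hence $I\preceq\mathcal T\preceq(1+288\rho^{50})I$.

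Keeping only the $(1,2)$ and $(2,1)$ blocks of $X$ and $AXB$, we find
$$\|X\|_{\mathcal T}^2\ge q:=\|\Gamma_1Y\Gamma_2^{-1}\|^2+\|\Gamma_1^{-1}Y\Gamma_2\|^2+\rho^2\|GYD\|^2. \tag{3.5}$$
Equality holds if all other blocks of $X$ vanish.

Let $Y^\circ$ be obtained from $Y$ by setting the entries outside the home blocks to zero. The first two terms of $q$ together give weight $2$ to the square of a home entry, and weight at least $\max\{2,\rho^2\}$ to the square of any other entry. Thus
$$\|Y\|^2\le q,\qquad\|Y-Y^\circ\|\le\sqrt q/\rho,\qquad\|GY^\circ D\|\le13\sqrt q/\rho .$$
For odd and even $j$, respectively, the $j$-th column of $GY^\circ D$ is
$$\begin{pmatrix}x_{j-1}-u_j\\x_j-O_{g_j}u_j\end{pmatrix},\qquad\begin{pmatrix}x_j-u_j\\x_{j-1}-O_{g_j}^Tu_j\end{pmatrix}. \tag{3.6}$$
In both cases $\|x_j-O_{g_j}x_{j-1}\|$ is at most $\sqrt2$ times the norm of this column. Since the matrices $O_g$ are orthogonal, summation and the Cauchy–Schwarz inequality give
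$$\sqrt L\,\|x_j-W_jx_0\|\le13\sqrt2\,L\sqrt q/\rho\le\varepsilon\sqrt q\qquad(0\le j\le L). \tag{3.7}$$
Averaging the squares over $j_1,\dots,j_p$ proves (i). Some index $j$ satisfies $\|x_j\|^2\le q/L$, and (3.7) for this index proves (ii).

For (iii), take $Y=Y^\circ$ with $x_j=W_jv/\sqrt L$. Put $u_j=x_{j-1}$ for odd $j$ and $u_j=x_j$ for even $j$, and let the other blocks of $X$ vanish. Then all columns (3.6) are zero, and
$$\|X\|_{\mathcal T}^2=2(2L+1)\|v\|^2/L\le6\|v\|^2.\qquad\square$$

From now on $U$ is Haar distributed. Both lower bounds use the following observation. Suppose that the size $M$ of every separated subset of a set $\mathcal B$ of unitary matrices satisfies
$$\min\{M,\delta^{-n^2}\}\le h^{25n^2}. \tag{3.8}$$
Then $M\le h^{25n^2}$, by the choice of $\delta$. The open balls of radius $\delta\sqrt m$ around a maximal separated subset cover $\mathcal B$. Since $n\le64m$, Lemma 2.4 shows that $\mathcal B$ is contained in an event of probability at most
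$$h^{25n^2}\,2^m\,h^{-2^{17}m^2}\le2^mh^{-7n^2}\le2^{-n^2}. \tag{3.9}$$

**Theorem 3.2.** *There are absolute constants $c\in(0,1)$ and $\kappa_0$, with $\kappa_0^c>2$, such that the following holds whenever $\kappa_0\le\kappa\le n$. There are fixed nonzero right-hand sides $R_1,\dots,R_r$ and a random pair $A,B\in\mathbb R^{n\times n}$, always satisfying $\operatorname{cond}(\mathcal T)\le\kappa$, with this property. For each solver of type $(k,d)$ with*
$$\binom{k+d}{k}\le\kappa^c,$$
*with probability at least $1-2^{-n^2}$, for every $\theta$ there is an index $i$ such that*
$$\inf_\sigma\|\Phi_{R_i}(\theta,\sigma)-\mathcal T^{-1}R_i\|_{\mathcal T}\ge(1-\kappa^{-c})\,\|\mathcal T^{-1}R_i\|_{\mathcal T}. \tag{3.10}$$

*Proof.* Put $c=1/(100(c_2+1))$, $h=\kappa^c$ and $\rho=(\kappa/300)^{1/50}$. Then $hL\le\kappa^{1/100}$. If $\kappa_0$ is large enough, we have $h>2$, $\rho\ge1$, condition (3.1), and $\varepsilon\le1/(72h)$. Use the pair (3.3).

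Define $R_i\in S\mathbb R^{n\times n}$ by $\langle R_i,X\rangle=(\xi X)_i$, and put $X_i=\mathcal T^{-1}R_i$. By Theorem 3.1(ii) and (iii),
$$\frac13\le\|X_i\|_{\mathcal T}=\sup_{X\ne0}\frac{(\xi X)_i}{\|X\|_{\mathcal T}}\le2 .$$

Let $\mathcal B$ be the set of $U$ for which the conclusion fails. For $U\in\mathcal B$, there are $\theta,\sigma_1,\dots,\sigma_r$ such that the matrices $\widetilde X_i=\Phi_{R_i}(\theta,\sigma_i)$ satisfy
$$\|\widetilde X_i-X_i\|_{\mathcal T}\le(1-1/h)\|X_i\|_{\mathcal T}\qquad(i=1,\dots,r).$$
It follows that
$$\|\widetilde X_i\|_{\mathcal T}\le4,\qquad(\xi\widetilde X_i)_i=\langle\widetilde X_i,\mathcal TX_i\rangle\ge\frac{\|X_i\|_{\mathcal T}^2}{h}\ge\frac1{9h}.$$
Form the matrix $Z=(\pi\widetilde X_1,\dots,\pi\widetilde X_r)$. Theorem 3.1(i) and (ii) give
$$\|Z\|\le12\sqrt r,\qquad\langle Z,\Psi_U\rangle\ge r\Big(\frac1{9h}-4\varepsilon\Big)\ge\frac r{18h}.$$
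Hence $Z\ne0$, and the unit vector $v_U=\Psi_U/\sqrt r$ satisfies $\langle Z,v_U\rangle\ge\|Z\|/(216h)$.

The map $(\theta,\sigma_1,\dots,\sigma_r)\mapsto Z$ does not depend on $U$. It is polynomial of degree at most $d$ in at most $2kn^2$ variables. For distinct members of a separated subset of $\mathcal B$, (3.2) gives $|\langle v_U,v_{U'}\rangle|\le\delta$. Lemma 2.1 with $t=n^2$, together with (2.1), now yields
$$\min\{M,\delta^{-n^2}\}\le2(216h)^{2n^2}h^{6n^2}\le(2^{17}h^8)^{n^2}\le h^{25n^2}.$$
This is (3.8), and (3.9) completes the proof. $\square$

For preconditioners, the lower bound keeps growing with $\kappa$, without the restriction $\kappa\le n$.

**Theorem 3.3.** *There is an absolute constant $c_3\ge1$ with the following property. Let $h\ge2$, $n\ge h^{c_3}$ and $\kappa\ge300$. In each of the two cases below there is a random self-adjoint positive definite operator $\mathcal T$, always satisfying $\operatorname{cond}(\mathcal T)\le\kappa$. For each preconditioner family of type $(k,d)$ with $\binom{k+d}{k}\le h$, with probability at least $1-2^{-n^2}$, every self-adjoint positive definite member $F$ satisfies the stated bound.*

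(a) *$\mathcal T$ is the operator (1.1) on $S\mathbb R^{n\times n}$, and $K(F,\mathcal T)\ge h^{-c_3}\kappa^{1/25}$.*

(b) *$\mathcal TX=\sum_{i=1}^7A_iXB_i$ on $\mathbb R^{n\times n}$, and $K(F,\mathcal T)\ge h^{-c_3}\kappa$.*

*Proof.* Take $c_3$ large enough for (3.1) to hold.

(a) Use (3.3) with $\rho=(\kappa/300)^{1/50}$. Let $\mathcal B$ be the set of $U$ for which some self-adjoint positive definite member $F$ has
$$K:=K(F,\mathcal T)\le\frac1{9\varepsilon^2L}=\frac{\rho^2}{3600L^3}. \tag{3.11}$$
With $\mu=\lambda_{\min}(F\mathcal T)$, we have $\mathcal T^{-1}\preceq F/\mu\preceq K\mathcal T^{-1}$. For $u\in\mathbb R^{pr}$,
$$u^T\pi\mathcal T^{-1}\pi^Tu=\sup_{X\ne0}\frac{\langle u,\pi X\rangle^2}{\|X\|_{\mathcal T}^2}.$$
By Theorem 3.1(iii), this is at least $\|u\|^2/9$ on the range of $\Psi_U$. By Theorem 3.1(i), it is at most $\varepsilon^2\|u\|^2$ on the orthogonal complement. Therefore $N=9\pi F\pi^T/\mu$ satisfies
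$$N\succeq0,\qquad\Psi_U^TN\Psi_U\succeq I,\qquad\operatorname{tr}((I-\Psi_U\Psi_U^T)N)\le9K\varepsilon^2pr\le r .$$

Put $z=\wedge^r(\pi F\pi^T)$ and $v_U=\wedge^r(\Psi_U\Psi_U^T)$. Lemma 2.2 gives $\langle z,v_U\rangle\ge11^{-r}\|z\|>0$. For distinct members of a separated subset of $\mathcal B$, (2.2) and (3.2) give $0\le\langle v_U,v_{U'}\rangle\le\delta^{2r}$.

All the vectors $z$ lie in the closure of the image of one polynomial map, of degree at most $dr$ in $kn^2$ variables. Apply Lemma 2.1 with $t=\lceil n^2/r\rceil$, so that $n^2\le rt\le2n^2$. By (2.1),
$$\min\{M,\delta^{-n^2}\}\le2\cdot11^{4n^2}h^{6n^2}\le h^{25n^2}.$$
By (3.9), with probability at least $1-2^{-n^2}$ no member satisfies (3.11). Since $L\le h^{c_2}$, this proves (a) for a sufficiently large $c_3$.

(b) Put $\rho^2=(\kappa-1)/4$ and $\widehat O_g=\operatorname{diag}(O_g,I_{n-r})$. Let $\hat x_0,\dots,\hat x_L$ be the first $L+1$ columns of $X\in\mathbb R^{n\times n}$. Define the self-adjoint operator $\mathcal T$ by
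$$\|X\|_{\mathcal T}^2=\langle X,\mathcal TX\rangle=\|X\|^2+\rho^2\sum_{j=1}^L\|\hat x_j-\widehat O_{g_j}\hat x_{j-1}\|^2 .$$
Then $I\preceq\mathcal T\preceq\kappa I$. Since $\widehat O_g^T=\widehat O_g^{-1}=\widehat O_{g^{-1}}$, expanding the squares gives
$$\mathcal TX=XB_0+\sum_g\widehat O_gXB_g,$$
where $g$ runs over the six letters. Thus $\mathcal T$ has seven terms.

Let $x_j$ consist of the first $r$ entries of $\hat x_j$, and define $\xi,\pi$ by (3.4). Summation gives $\|x_j-W_jx_0\|\le\sqrt L\|X\|_{\mathcal T}/\rho$, which implies property (i) of Theorem 3.1. Taking $x_j=W_jv/\sqrt L$ and all other entries zero gives property (iii). The argument in (a) used only these two properties, so it again excludes (3.11) with probability at least $1-2^{-n^2}$. This proves (b), after increasing $c_3$ if necessary. $\square$

**Remark 3.1.** The conjugate gradient method halves the energy error in $O(\sqrt\kappa)$ iterations. It stores $P$ and $Q$, and is a solver of type $(2,O(\sqrt\kappa))$. Hence, for $\kappa_0\le\kappa\le n$, the least value of $\binom{k+d}{k}$ that permits halving the error on all instances lies between $\kappa^c$ and $O(\kappa)$. In Theorem 3.3(b) the exponent of $\kappa$ is optimal, since $F=I$ gives $K\le\kappa$. The other constants and exponents have not been optimized, and the results are asymptotic.

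## 4. Consequences for Numerical Algorithms

A *decomposition formula of length $\ell$* starts from $Y_0=R$ and computes complex matrices $Y_1,\dots,Y_\ell$ of order $n$. Each step does one of the following to matrices already computed.

1. Add two of them, or transpose one.
2. Multiply one on the left or on the right by a coefficient matrix.
3. Form the Hadamard product of one with a coefficient matrix.
4. Solve a nonsingular two-term equation $M_1ZM_2+M_3ZM_4=Y_j$.

The output is the symmetric part of the real part of $Y_\ell$. Both the sequence of steps and their coefficient matrices may depend arbitrarily on $A$ and $B$, but not on $R$. The *depth* $e$ is the largest number of steps of kinds 2–4 along a chain of dependent steps, taken to be at least one.

Extracting and assembling blocks are special cases of these operations. In particular, the formula of [10] consists of a bounded number of such steps applied to $C$ and $X^*$.

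**Corollary 4.1.** (a) *For $\kappa_0\le\kappa\le n$, there is a pair $A,B$ of order $n$ with $\operatorname{cond}(\mathcal T)\le\kappa$ and the following property. Every decomposition formula whose relative energy error is at most $1/2$ for all $R\ne0$ satisfies*
$$\ell>\frac c{15}\log_2\kappa\qquad\text{and}\qquad10\ell+1>\kappa^{c/(5e)}.$$

(b) *For $\ell\ge1$, $n\ge2^{15c_3\ell}$ and $\kappa\ge300$, there is a pair $A,B$ of order $n$ with $\operatorname{cond}(\mathcal T)\le\kappa$ such that every self-adjoint positive definite $F$ given by a formula of length at most $\ell$ satisfies*
$$K(F,\mathcal T)\ge2^{-15c_3\ell}\kappa^{1/25}.$$

*Proof.* For a dense set of coefficients, diagonalizing two pencils expresses a step of kind 4 by four matrix products and one Hadamard product. Every other nonsingular step of that kind is a limit of such steps.

Separate the coefficients into real and imaginary parts. The formulas with a fixed sequence of steps then belong to one preconditioner family of type $(10\ell,5e)$, and they are limits of the outputs of one solver of that type. Inequality (3.10) passes to these limits, because some index $i$ occurs infinitely often along an approximating sequence. Moreover,
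$$\ell\le\binom{10\ell+5e}{5e}\le\min\{2^{15\ell},(10\ell+1)^{5e}\}.$$

Thus only lengths $\ell\le n$ need to be considered. There are at most $n(6n^2)^n<2^{n^2}$ sequences of steps of such lengths, since $n\ge32$. A union bound in Theorem 3.2 proves (a). A union bound in Theorem 3.3(a), with $h=2^{15\ell}$, proves (b). $\square$

**Example 1.** Take $\kappa=n$. By part (a), a formula needs $\Omega(\log n)$ steps in the worst case. A sum of Kronecker products or of two-term solves has bounded depth, so it needs $n^{\Omega(1)}$ summands. By part (b), preconditioners with $o(\log n)$ steps leave a worst-case condition number of at least $n^{1/25-o(1)}$.

**Corollary 4.2.** *Let $\kappa_0\le\kappa\le n$, and fix a preconditioner family of type $(k,d)$ on $S\mathbb R^{n\times n}$. Let $\nu$ be a positive integer with*
$$\nu\le\frac{\kappa^{c/(k+2)}}{d+2}.$$
*There is a pair $A,B$ of order $n$ with $\operatorname{cond}(\mathcal T)\le\kappa$ such that, for every member $F$, self-adjoint or not, some $R\ne0$ has the following property. Every matrix in*
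$$\operatorname{span}\{FR,\ (F\mathcal T)FR,\ \dots,\ (F\mathcal T)^{\nu-1}FR\}$$
*has relative energy error at least $1-\kappa^{-c}$ as a solution of (1.1).*

*Proof.* Store $P$, $Q$ and the parameters of $F$. The expression
$$\sum_{j=0}^{\nu-1}\sigma_j(F\mathcal T)^jFR$$
defines a solver of type $(k',d')$, where $k'=k+2$ and $d'=\nu(d+2)-1$. It uses $\nu\le n$ adaptive scalars, and
$$\binom{k'+d'}{k'}\le(d'+1)^{k'}\le\kappa^c.$$
Apply Theorem 3.2, and pass to limits as in Corollary 4.1. $\square$

**Example 2.** Corollary 4.2 covers preconditioned CG, MINRES and GMRES started from zero. Suppose that the preconditioner reuses a fixed number $k$ of stored real matrices and has degree $n^{o(1)}$ in their entries. Then some problems of condition number at most $n$ require $n^{\Omega(1/k)}$ iterations, however those matrices are computed.

Equation (1.1) is a three-term equation. Problem 1.1 is also the symmetric least-squares problem for the pair of equations $AXB=C$, $\sqrt\lambda X=\sqrt\lambda X^*$. The lower bounds therefore apply to general three-term equations, and to symmetric least squares for two equations, as well.

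The results do not exclude an $O(n^3)$-flop algorithm made of many small sequential steps, since such an algorithm can have large degree. They also leave open whether decomposition formulas need polynomial length when neither storage nor depth is restricted.
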